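\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{informal}{Speedup Lemma}
\newtheorem*{fact}{Fact}

\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\C}{\mathfrak{C}}
\newcommand{\poly}{\mathsf{poly}}
\newcommand{\AC}{\mathsf{AC}^0}
\newcommand{\bits}{\{0,1\}}
\newcommand{\one}{\mathbf{1}}

\title{Learning Speedups from a Collision Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, elementary proof of the learning speedup of Oliveira and
Santhanam. For every typical circuit class $\C$, and for learning under the
uniform distribution with membership queries, we recover the following.

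\medskip
\noindent\textbf{Learning Speedups.} $\C[\poly(n)]$ is weakly learnable in time
$2^n/n^{\omega(1)}$ exactly when it is strongly learnable in time
$O(2^{n^\varepsilon})$ for all $\varepsilon>0$. Some class
$\C[2^{n^\varepsilon}]$ is weakly learnable in time $2^n/n^{\omega(1)}$ exactly
when $\C[\poly(n)]$ is strongly learnable in quasi-polynomial time.

\medskip
\noindent\textbf{Equivalences between Learning Models.} Non-trivial learning,
probabilistic compression, and distinguishing from random functions are
equivalent for $\C[\poly(n)]$.

\medskip
\noindent The original proof depends on a list decoder for direct products, on
the Goldreich--Levin algorithm over prime fields, and on an extra construction
for odd moduli. We replace all three by one majority vote, analysed by one
second-moment calculation.
\end{abstract}

\section{Introduction}

How much is a tiny improvement over brute-force learning worth? Consider an
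algorithm that queries an unknown function on $n$ bits and must approximate it
under the uniform distribution. Call the algorithm \emph{non-trivial} if it runs
in time $2^n/n^{\omega(1)}$ and beats random guessing by an inverse polynomial.
Call it \emph{strong} if its error is a prescribed inverse polynomial. Oliveira
and Santhanam \cite{OS17} discovered that, for the usual circuit classes, the
first kind of algorithm yields a far faster algorithm of the second kind.

\begin{informal}[\cite{OS17}, Informal Version]
For a typical circuit class, non-trivial learning of polynomial-size circuits is
equivalent to strong learning of these circuits in sub-exponential time.
Non-trivial learning of sub-exponential-size circuits is equivalent to strong
learning of polynomial-size circuits in quasi-polynomial time.
\end{informal}

This is the central result of \cite{OS17}. It underlies their equivalences
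between learning models, their dichotomy between learning and pseudorandomness,
and their circuit lower bounds from learning. Its proof invokes the black-box
generator of Carmosino, Impagliazzo, Kabanets and Kolokolova \cite{CIKK16},
whose analysis in turn invokes two list-decoding theorems. We show that neither
of these is needed.

\subsection{Summary of Results}

\noindent\textbf{The Speedup Lemma.} Theorem~\ref{t:speedup} is the full
statement from \cite{OS17}. It has uniform learners, adaptive queries, both
parameter regimes, and all typical classes, including $\AC[p]$ for odd $p$. The
reduction is proved from first principles in
Lemmas~\ref{l:predict}--\ref{l:fast}. The only outside result about learning
that we use is the algorithm of \cite{LMN93}. As in \cite{OS17}, it serves only
for the class $\AC$, where the conclusions hold unconditionally.

\medskip
\noindent\textbf{Equivalences for Learning Models.} The same reduction can start
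from a distinguisher instead of a learner. It therefore also proves the
equivalence theorem of \cite{OS17} (Theorem~\ref{t:equiv}).

\subsection{Related Work}

\subsubsection{Proofs of the Speedup Lemma}

The proof in \cite{OS17} turns the learner into a distinguisher by counting
circuits, and then applies \cite{CIKK16}. The table lists the ingredients of
that proof once the citation is unfolded.

\begin{center}
\begin{tabular}{l|l}
Ingredient of \cite{OS17,CIKK16} & In our proof of the Speedup Lemma\\ \hline
Circuit counting, to obtain a distinguisher & not needed\\
Hybrid argument, to obtain a predictor & the learner itself predicts\\
Nisan--Wigderson designs and tables \cite{NW94} & kept, proved in Lemma~\ref{l:nw}\\ \hline
List decoding of direct products \cite{IJKW10} & \\
Goldreich--Levin decoding over $\mathbb F_p$ \cite{GL89,GRS00}
  & all replaced by Lemma~\ref{l:amp}\\
Von Neumann unbiasing, for odd $p$ &
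\end{tabular}
\end{center}

The closest earlier simplification is due to Pich \cite{Pich20}, who gave two
proofs of learning speedups that avoid natural properties. One starts from a
learner with random examples, and the other allows membership queries and uses a
witnessing theorem. The idea of running the learner directly on a
Nisan--Wigderson function is already in that paper. It works with unrestricted
circuits and non-uniform learners, and it refers to \cite{CIKK16} for the
reduction of error, which is the step we simplify. The recent survey
\cite[Theorem~5.7]{GNO26} sketches the route through natural properties, for
classes that contain parity.

\subsubsection{Hardness Amplification}

Boneh and Lipton \cite{BL93} used Yao's XOR Lemma to pass from weak to strong
learning, and Prairie and Tan \cite{PT26} do so with the decoder of
\cite{IJKW10}. Proofs of the XOR Lemma appear in \cite{Lev87,GNW11}, and short
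new ones in \cite{Vio26}. For classes that contain parity, a uniform XOR Lemma
could take the place of Lemma~\ref{l:amp}. That option is unavailable for
$\AC[p]$ with $p$ odd. Lemma~\ref{l:amp} treats all primes alike, and its decoder
has no recursion and no search for good restrictions.

Several ideas in the lemma are borrowed. Its encoding is a variant of the inner
product encoding of \cite{GL89,CIKK16}. Isolating one coordinate at which little
is gained goes back to Levin \cite{Lev87}, and we locate it by the familiar
energy-increment argument. Comparing two runs on overlapping tuples is in the
spirit of \cite{IJKW10}. Our contribution is the collision vote described next
and its analysis, which we have not seen elsewhere.

\subsection{Main Techniques}

\noindent\textbf{Prediction.} A non-trivial learner reads a negligible part of
the truth table. Its hypothesis therefore predicts the target at a random point
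that was never queried. The Nisan--Wigderson construction turns such a predictor
for $\ell$-bit functions into a learner for much longer inputs, with time
$2^{O(\ell)}$ and advantage $2^{-O(\ell)}$.

\medskip
\noindent\textbf{The collision vote.} To learn $f$, we apply this very weak
learner to a balanced bit of the sum $S=\sum_{i\le k}f(x_i)a_i$, where the $a_i$
are random elements of a group. We make two runs that share their first $j-1$
terms, and put the input $x$ in position $j$ of the first. We then vote for the
value of $f(x)$ that would make the two sums collide, with the product of the two
predictions as the weight. For a suitable $j$, revealing the $j$th term hardly
changes what we expect of a run. The correct value then scores roughly a squared
norm. The wrong value shifts one sum by a random group element, and scores
roughly zero.

\section{Preliminaries and Notation}

Logarithms are in base two, and random choices are uniform and independent unless
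we say otherwise. The target $f$ takes values in $\bits$. In
Definition~\ref{d:pred} and Lemmas~\ref{l:predict} and~\ref{l:nw}, Boolean values
are written as $\pm1$. We use Hoeffding's inequality in the following form: the
average of $M$ independent samples from $[-1,1]$ lies at least $\mu$ below its
mean with probability at most $e^{-M\mu^2/2}$, and likewise above.

\subsection{Circuit Classes}

The \emph{typical} classes are $\AC$, $\AC[p]$ for a prime $p$,
$\mathsf{ACC}^0$, $\mathsf{TC}^0$, $\mathsf{NC}^1$, $\mathsf{Formula}$ and
$\mathsf{Circuit}$. We write $\C[s]$ for the functions with $\C$-circuits of at
most $s$ wires (and depth at most $\log s$, for $\mathsf{NC}^1$). A statement
about $\C[\poly(n)]$ is meant for each $\C[n^b]$. A statement about a
constant-depth class is meant for each depth, and for $\mathsf{ACC}^0$ also for
each modulus. Algorithms and constants may depend on these parameters.

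For a typical $\C\ne\AC$, let $p$ be the given prime if $\C=\AC[p]$, and let $p=2$
otherwise. Polynomial-size $\C$-circuits simulate polynomial-size $\AC[p]$
circuits and are closed under a constant number of layers of composition.

\subsection{Learners, Distinguishers and Predictors}

Time bounds below hold for every oracle. Correctness is required for all large
input lengths.

\begin{definition}[Learners]
A learner for $\C[s]$ with error $\delta(n)$ is a randomized algorithm that, given
$1^n$ and oracle access to any $f\in\C[s(n)]$, outputs with probability at least
$1-1/n$ a Boolean circuit $h$ with $\Pr_x[h(x)\ne f(x)]\le\delta(n)$. It is
\emph{non-trivial} if it runs in time $2^n/n^{\omega(1)}$ and has error
$1/2-n^{-c}$ for some constant $c$. A class has \emph{strong learners} in a given
time if it has a learner with error $n^{-c}$ in that time for every constant $c$.
\end{definition}

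\begin{definition}[Complexity Distinguishers]
A distinguisher for $\C[s]$ is a randomized oracle algorithm that accepts each
function in $\C[s(n)]$ with probability at most $1/3$, and accepts a random
function on $n$ bits with probability at least $2/3$.
\end{definition}

\begin{definition}[Predictors]\label{d:pred}
A predictor for $\C[s]$ is a randomized oracle algorithm $\Pi$ that, on input
$u\in\bits^\ell$, runs in time $2^{O(\ell)}$, never queries $u$, and outputs a
value in $\{-1,0,1\}$, such that
\begin{equation}\label{e:pred}
\E_{u,\Pi}\big[\Pi^g(u)\,g(u)\big]\ \ge\ 4^{-\ell}
\end{equation}
for every $g\colon\bits^\ell\to\{\pm1\}$ in $\C[s(\ell)]$.
\end{definition}

\begin{fact}[\cite{LMN93}]
For all constants $b,c,d$, depth-$d$ $\AC$ circuits of size $n^b$ have a learner
with error $n^{-c}$ running in time $2^{(\log n)^{O(1)}}$.
\end{fact}

\section{Learning Speedups and Equivalences}

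\subsection{The Speedup Lemma}

We begin by obtaining a predictor. Part (ii) below is Yao's hybrid argument
\cite{Yao82}, and is needed only in Section~\ref{s:equiv}.

\begin{lemma}[Learners and distinguishers predict]\label{l:predict}
$\C[s]$ has a predictor if it has \emph{(i)} a non-trivial learner, or
\emph{(ii)} a distinguisher running in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
(i) Run the learner on $g$ to get $h$, taking $h=1$ if its output is not a
circuit. Query $g$ at a random point $w$ and output $h(u)h(w)g(w)$. The expected
product of this output with $g(u)$ is
\[
\E_h\Big[\big(\E_w[h(w)g(w)]\big)^2\Big]\ \ge\ (1-1/\ell)\cdot4\ell^{-2c}.
\]
Now modify the procedure to stop and output $0$ whenever it is about to query $u$.
The original queries are independent of $u$, so this happens with probability
$\ell^{-\omega(1)}$. Hence \eqref{e:pred} holds for large $\ell$.

(ii) Identify $\bits^\ell$ with $\{0,\dots,2^\ell-1\}$. Let $\rho_u$ be the
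probability of accepting the function that equals $g$ below $u$ and is random
elsewhere. Run the distinguisher on this function, and let $\sigma$ be its random
value at $u$. Output $-\sigma$ on acceptance and $0$ otherwise. Conditioning on
$\sigma=g(u)$ turns $\rho_u$ into $\rho_{u+1}$, so the expected product of the
output with $g(u)$ is $\rho_u-\rho_{u+1}$. Its average over $u$ is
$2^{-\ell}(\rho_0-\rho_{2^\ell})\ge2^{-\ell}/3\ge4^{-\ell}$.
\end{proof}

The next lemma is the construction of Nisan and Wigderson \cite{NW94}, in the
algorithmic form of \cite{IW01,CIKK16}. Fix a prime $p$ and integers
$m\ge\ell\ge2$. Let $K$ be the smallest field of characteristic $p$ with at least
$m$ elements, and fix distinct $\alpha_1,\dots,\alpha_m\in K$. Since $|K|<pm$,
exhaustive search constructs $K$ in time $\poly(m)$. View $w\in\bits^\ell$ as the
polynomial $w(\alpha)=\sum_iw_i\alpha^{i-1}$. For a table
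$z\colon[m]\times K\to\bits$, put
\[
z[w]=\big(z(1,w(\alpha_1)),\dots,z(m,w(\alpha_m))\big)\in\bits^m .
\]

\begin{lemma}[Very weak learners from predictors]\label{l:nw}
For each $z$, the map $w\mapsto z[w]$ has $\AC[p]$ circuits of size $\poly(m)$ and
absolutely bounded depth. Moreover, for every predictor $\Pi$ there is a
randomized algorithm that, with oracle $F\colon\bits^m\to\{\pm1\}$, outputs a
circuit $H\colon\bits^m\to\{-1,0,1\}$ in time $\poly(m)2^{O(\ell)}$. If all the
functions $w\mapsto F(z[w])$ satisfy \eqref{e:pred}, then
$\E_{H,X}[H(X)F(X)]\ge4^{-\ell}$.
\end{lemma}

\begin{proof}
The coordinates of $w(\alpha_t)$ over $\mathbb F_p$ are linear forms in the bits
of $w$. Thus each bit of $z[w]$ is an OR of at most $|K|$ conjunctions of linear
equations modulo $p$. This proves the first claim.

The algorithm picks $u$, $z$ and the coins of $\Pi$ at random. For $X\in\bits^m$,
let $z_X$ be $z$ with each entry $(t,u(\alpha_t))$ overwritten by $X_t$. Define
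\[
g_X(w)=F(z_X[w]),\qquad H(X)=\Pi^{g_X}(u).
\]
We have $g_X(u)=F(X)$, and for random $X$ the table $z_X$ is uniform and
independent of $u$. So \eqref{e:pred} gives the stated correlation.

It remains to build a circuit for $H$. If $w\ne u$, the polynomials $w$ and $u$
agree at fewer than $\ell$ points, so $z_X[w]$ depends on fewer than $\ell$ bits of
$X$. With at most $4^\ell$ queries to $F$, tabulate $g_X(w)$ as a function of these
bits for all $w\ne u$. The circuit simulates $\Pi$ and answers its queries from
the tables.
\end{proof}

We now come to the main step. Let $G=\mathbb Z_p^r$ and $q=|G|$. Let
$\varphi\colon G\to\{\pm1\}$ equal $1$ exactly on the lexicographically first
$\lfloor q/2\rfloor$ elements, so that $|\sum_s\varphi(s)|\le1$. Given
$\delta\in(0,1)$, put $k=\lceil96\,\delta^{-1}\log q\rceil$. For
$f\colon\bits^n\to\bits$ and $a\in G^k$, define
\[
F_a(x_1,\dots,x_k)=\varphi\Big(\sum_{i=1}^kf(x_i)\,a_i\Big).
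\]

\begin{lemma}[Amplification by collisions]\label{l:amp}
Let $W$ be a randomized algorithm that, given $a\in G^k$ and oracle $f$, outputs in
time $T$ a circuit $H\colon\bits^{kn}\to\{-1,0,1\}$. There is a randomized oracle
algorithm, running in time $\poly(T,n,q,1/\delta)$, with the following property.
If $\E_{H,X}[H(X)F_a(X)]\ge2/q$ for every $a$, then with probability at least
$1-2^{-n}$ it outputs a circuit that has error at most $\delta$ on $f$.
\end{lemma}

\begin{proof}
\textbf{The algorithm.} A \emph{run} draws $y_i=(x_i,a_i)\in\bits^n\times G$ for
$i\in[k]$, obtains $H$ from $W(a)$, and sets
\[
P=H(x_1,\dots,x_k),\qquad S=\sum_if(x_i)a_i .
\]
To sample a \emph{$j$-vote}, make one run. Then make a second run that reuses
$y_1,\dots,y_{j-1}$ and is otherwise fresh, and call its outcome $(P',S')$. With
$R=\sum_{i\ne j}f(x_i)a_i$, the vote is the circuit
\[
v(x)=H(x_1,\dots,x_{j-1},x,x_{j+1},\dots,x_k)\cdot P'\cdot
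\big(\one[S'=R+a_j]-\one[S'=R]\big).
\]
Its last two factors are constants, computed with queries to $f$. For each
$j\in[k]$, sample $24nq^6$ independent $j$-votes, and let $h_j(x)=1$ if their sum
at $x$ is positive and $h_j(x)=0$ otherwise. Output the $h_j$ that does best on
$O(\delta^{-2}(n+\log k))$ fresh random examples.

\medskip
\noindent\textbf{Choosing $j$.} For $s\in G$, let $\psi_s\in\mathbb R^G$ be the
vector $\psi_s(t)=\one[t=s]-1/q$. Its coordinates sum to zero, and
$\langle\psi_s,\psi_t\rangle=\one[s=t]-1/q$. Associate with a run the vector
$V=P\psi_S$, and put
\[
V_j=\E[V\mid y_1,\dots,y_j],\qquad N_j=\E\|V_j\|^2\qquad(0\le j\le k).
\]
Martingale increments are orthogonal to the past, so
$N_j-N_{j-1}=\E\|V_j-V_{j-1}\|^2\ge0$. We have
$\langle V_0,\varphi\rangle\ge\E[P\varphi(S)]-1/q\ge1/q$ and $\|\varphi\|^2=q$.
Therefore
\[
q^{-3}\le N_0\le N_1\le\dots\le N_k\le1 .
\]
Since $(1+\delta/32)^k\ge2^{k\delta/32}\ge q^3$, some $j\in[k]$ has
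$N_j\le(1+\delta/32)N_{j-1}$. Fix it, and write $U=V_{j-1}$, $\Delta=V_j-U$ and
$N=N_{j-1}$. Then $\E\|\Delta\|^2\le\delta N/32$. Call $x$ \emph{good} if
\[
\E\big[\|\Delta\|^2\mid x_j=x\big]\le N/16 .
\]
By Markov's inequality, all but a $\delta/2$ fraction of the inputs are good.

\medskip
\noindent\textbf{The vote favours $f(x)$ when $x$ is good.} The circuit $v$ does
not depend on $x_j$, so we may condition on $x_j=x$. We do so throughout this
paragraph. Using the wrong value for $f(x)$ would shift $S$ by $d=(1-2f(x))a_j$.
Let $\tau_d$ be the permutation of coordinates with $\tau_d\psi_s=\psi_{s+d}$. Then
\[
(2f(x)-1)\,v(x)=PP'\big(\one[S'=S]-\one[S'=S+d]\big)
=\langle V',V-\tau_dV\rangle ,
\]
where $V'=P'\psi_{S'}$. Given $y_1,\dots,y_j$, the shift $d$ is fixed, and $V'$ and
$V$ are independent with means $U$ and $U+\Delta$. Hence
\[
\E\big[(2f(x)-1)\,v(x)\big]
=\E\|U\|^2-\E\langle U,\tau_dU\rangle+\E\langle U,\Delta-\tau_d\Delta\rangle .
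\]
The first term is $N$, because $U$ is independent of $x_j$. The second is zero,
because $d$ is uniform and independent of $U$, and the coordinates of $U$ sum to
zero. By Cauchy--Schwarz, the third has absolute value at most
$2\sqrt N\sqrt{N/16}=N/2$. The total is thus at least $N/2\ge q^{-3}/2$.

\medskip
\noindent\textbf{Conclusion.} By Hoeffding's inequality, $h_j$ errs on a given good
input with probability at most $e^{-3n}$. So it is correct on all good inputs,
except with probability $2^ne^{-3n}\le2^{-n-1}$. Except with a further probability
$2^{-n-1}$, the final examples estimate the errors of all $k$ candidates to within
$\delta/4$. The selected circuit then has error at most $\delta/2+2(\delta/4)=\delta$.
\end{proof}

\begin{lemma}[Faster learners from predictors]\label{l:fast}
Let $\C$ be typical. If $\C[\poly(n)]$ has predictors, then it has strong learners
running in time $O(2^{n^\varepsilon})$ for every $\varepsilon>0$. If
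$\C[2^{n^\varepsilon}]$ has predictors for some $\varepsilon>0$, then
$\C[\poly(n)]$ has strong learners running in time $2^{(\log n)^{O(1)}}$.
\end{lemma}

\begin{proof}
For $\AC$ both conclusions hold by \cite{LMN93}. Otherwise let $p$ be the prime
associated with $\C$. Suppose that we wish to learn $f\in\C[n^b]$ with error
$\delta=n^{-c}$. For a length $\ell\le n$ to be chosen below, take
$G=\mathbb Z_p^{2\ell+1}$ and $m=kn$. Then $2/q\le4^{-\ell}$ and $k=O(n^{c+1})$.

Each function $w\mapsto F_a(z[w])$ is a composition of four layers: the map $z[w]$,
then $k$ copies of $f$, then $2\ell+1$ linear forms modulo $p$, and finally a
lexicographic comparison with a constant. All but the second are in $\AC[p]$. So
this function has $\C$-circuits of size $n^B$, where $B$ depends only on $b$, $c$
and $\C$. In a constant-depth class, the depth exceeds that of $f$ by an absolute
constant.

For the first claim, fix an integer $t>1/\varepsilon$, let
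$\ell=\lceil n^{1/t}\rceil$, and take a predictor for $\C[\ell^{tB}]$. For the
second, fix an integer $t\ge2/\varepsilon$, let $\ell=\lceil\log n\rceil^t$, and
take a predictor for $\C[2^{\ell^\varepsilon}]$. In both cases the size bound is at
least $n^B$ for large $n$, so all the functions $w\mapsto F_a(z[w])$ satisfy
\eqref{e:pred}.

A query to $F_a$ costs $k$ queries to $f$. Hence Lemma~\ref{l:nw}, applied to
$F_a$, supplies the algorithm $W$ of Lemma~\ref{l:amp}. We learn $f$ with error
$\delta$ in time $\poly(n)2^{O(\ell)}$, which is within the claimed bound in each
case. To run the algorithm with fair coins, draw elements of $\mathbb Z_p$ by
rejection sampling, cut off after $O(n)$ attempts. This adds at most $2^{-n}$ to
the failure probability, which stays below $1/n$.
\end{proof}

\begin{theorem}[Speedup Lemma \cite{OS17}]\label{t:speedup}
Let $\C$ be a typical circuit class.
\begin{itemize}
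\item \emph{(Low end)} Non-trivial learners for $\C[\poly(n)]$ exist if and only
if, for every $\varepsilon>0$, this class has strong learners running in time
$O(2^{n^\varepsilon})$.
\item \emph{(High end)} Non-trivial learners for $\C[2^{n^\varepsilon}]$ exist for
some $\varepsilon>0$ if and only if $\C[\poly(n)]$ has strong learners running in
time $2^{(\log n)^{O(1)}}$.
\end{itemize}
\end{theorem}

\begin{proof}
Both forward implications follow from Lemmas~\ref{l:predict}(i) and~\ref{l:fast}.
The low-end converse is immediate.

The high-end converse is by padding, as in \cite{OS17}. Suppose that $\C[m]$, on
$m$ variables, has a learner with error $1/m$ running in time $2^{(\log m)^c}$, for
an integer $c\ge1$. Let $\varepsilon=1/(2c)$ and $m=2^{\lceil n^\varepsilon\rceil}$.
Adding dummy variables turns $f\in\C[2^{n^\varepsilon}]$ into an $m$-variable
function in $\C[m]$. Learn that function, in time $2^{O(\sqrt n)}$, and fix the
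dummy variables of the hypothesis at random. By Markov's inequality, the result has
error at most $1/4$ on $f$, except with probability $1/m+4/m\le1/n$.
\end{proof}

\begin{remark}
The exponent $B$ is fixed before the predictor is chosen. The advantage of the
given learners may therefore deteriorate arbitrarily with the size exponent. On the
other hand, the reduction uses $b$ only to select a learner. A single non-trivial
learner for all polynomial sizes thus gives strong learners that do not depend on
the size either.
\end{remark}

\subsection{Equivalences for Learning, Compression, and Distinguishers}
\label{s:equiv}

A \emph{probabilistic compression algorithm} receives the truth table of $f$, runs
in time $2^{O(n)}$, and outputs a circuit of size $o(2^n/n)$. If $f$ is in the
class, the circuit must compute $f$ with probability at least $2/3$. In the
\emph{average-case} version the circuit may have error $o(1)$. An \emph{equivalence
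query} submits a circuit and receives an input on which it differs from $f$, if
there is one.

\begin{theorem}[Algorithmic Equivalences \cite{OS17}]\label{t:equiv}
For typical $\C$, if $\C[\poly(n)]$ has any one of the following, then it has all
of them:
\begin{enumerate}
\item non-trivial learners;
\item strong learners running in time $O(2^{n^\varepsilon})$, for every
$\varepsilon>0$;
\item probabilistic compression;
\item probabilistic average-case compression;
\item distinguishers running in time $2^{O(n)}$;
\item distinguishers running in time $O(2^{n^\varepsilon})$, for every
$\varepsilon>0$;
\item learners with membership and equivalence queries, error $o(1)$, and time
$2^n/n^{\omega(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{t:speedup} gives $(1)\Leftrightarrow(2)$, and
Lemmas~\ref{l:predict}(ii) and~\ref{l:fast} give $(5)\Rightarrow(2)$. The remaining
steps are routine and essentially follow \cite{OS17}. The implications
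$(2)\Rightarrow(7)$, $(3)\Rightarrow(4)$ and $(6)\Rightarrow(5)$ are immediate.

$(2)\Rightarrow(3)$: Learn with error $n^{-3}$ in time $O(2^{\sqrt n})$. If the
hypothesis makes at most $2^n/n^3$ mistakes, correct them with a DNF of size
$O(2^n/n^2)$. Otherwise output a constant.

$(7)\Rightarrow(4)$: Answer both kinds of query from the truth table. The size of
the hypothesis is bounded by the running time of the learner.

$(4)\Rightarrow(5)$: Compress the truth table, and accept if the resulting circuit
has error above $1/4$. There are $2^{o(2^n)}$ possible outputs, and each is
$1/4$-close to a random function with probability at most $e^{-2^n/8}$.

$(2)\Rightarrow(6)$: Assume $\varepsilon<1$, and learn with error $1/n$ in time
$O(2^{n^{\varepsilon/2}})$. Accept if the hypothesis errs on either of two fresh
random points. A function in the class is accepted with probability at most $3/n$.
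The two points are distinct and unqueried with probability $1-o(1)$, so a random
function is accepted with probability at least $3/4-o(1)$.
\end{proof}

\section{Open Problems and Further Research Directions}

\noindent\textbf{$\bullet$ Random Examples.} Oliveira and Santhanam ask whether a
speedup holds without membership queries. Apart from its calls to $W$,
Lemma~\ref{l:amp} needs only random labelled examples. Chosen queries enter our
proof solely through the tables of Lemma~\ref{l:nw}. Can those tables be avoided?

\medskip
\noindent\textbf{$\bullet$ Weaker Classes.} The reduction uses modular counting in
the design and in the sum $S$. For which classes without counting gates is there a
comparable reduction?

\end{document}
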